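# The Limits of Adapting Robust Offline Algorithms to Combinatorial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the offline-to-bandit framework of Nie et al. (2023) can be strengthened. It takes any $\alpha$-approximation algorithm that makes $N$ value queries and loses at most $\delta\epsilon$ under oracle error $\epsilon$, and returns a learner with $\alpha$-regret $\tilde O((\delta^2N)^{1/3}T^{2/3})$. That bound holds in expectation and for stochastic rewards. For every $\alpha<1$, we determine the cost of removing either restriction.

If the offline algorithm is randomized, the best regret that can be guaranteed with probability $0.9$ is $\tilde\Theta((\delta^2N)^{1/4}T^{3/4})$. If an oblivious adversary picks rewards from a known convex class, the best ratio attainable with regret $\mathrm{poly}(\delta,N)T^{1-\Omega(1)}$ is exactly $\alpha^2$. A learner given only the offline algorithm attains no positive ratio with such regret. Keeping the ratio $\alpha$ against an adaptive adversary, with $n$ base arms, costs expected regret $\tilde\Theta((\delta^2Nn)^{1/3}T^{2/3})$ for deterministic offline algorithms and $\tilde\Theta((\delta^2Nn)^{1/4}T^{3/4})$ for randomized ones. All the lower bounds hold for monotone submodular rewards over a suitable feasible family.

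## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly selects a feasible subset of $n$ base arms. Under bandit feedback it sees only the reward of that subset. Since optimizing even a known reward function is often intractable, the learner is compared with a fraction $\alpha$ of the optimum.

Nie et al. (2023) showed that one property of an offline algorithm, robustness to oracle errors, is enough to obtain such a learner. Their procedure, C-ETC, answers each offline query with an empirical mean and then commits to the output. It treats the offline algorithm as a black box, and its regret bound depends only on $\delta$, $N$ and the horizon $T$. The extended version of their paper obtains the same bound for randomized offline algorithms.

The guarantee has two restrictions. First, it concerns expected regret. Because $\alpha$-regret can be negative, a few lucky runs may hide a large regret in almost all the others. Second, the mean rewards must stay fixed. The efficient frameworks that allow changing rewards ask for more than robustness.

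In this work we find what robustness alone can deliver without these restrictions. Our contributions are as follows.

**1.** We prove that randomized offline algorithms force regret $\tilde\Omega((\delta^2N)^{1/4}T^{3/4})$ with constant probability, even for stochastic rewards. A repeated version of C-ETC matches this bound (Theorem 1).

**2.** We construct examples that determine which approximation ratio survives adversarial rewards. For black-box learners it is $0$ (Theorem 2). For learners that know the convex reward class, under bounds polynomial in $\delta,N$ and independent of $n$, it is exactly $\alpha^2$ (Theorem 3).

**3.** We determine the adversarial $\alpha$-regret in all four parameters $\delta,N,n,T$, up to logarithmic factors (Theorem 4). Randomization in the offline algorithm, which is free in the bound of Nie et al., raises the exponent of the expected regret from $2/3$ to $3/4$.

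Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the construction behind all the lower bounds, which are stated in Section 5. Section 6 makes the rewards submodular, and Section 7 concludes.

## 2 Related Work

| Rewards | Quantity | Deterministic offline algorithm | Randomized offline algorithm |
|---|---|---|---|
| Stochastic | expected $\alpha$-regret | $\tilde O((\delta^2N)^{1/3}T^{2/3})$ † | $\tilde O((\delta^2N)^{1/3}T^{2/3})$ † |
| Stochastic | $\alpha$-regret with probability $0.9$ | $\tilde O((\delta^2N)^{1/3}T^{2/3})$ † | $\tilde\Theta((\delta^2N)^{1/4}T^{3/4})$ |
| Oblivious | best ratio, black box | $0$ | $0$ |
| Oblivious | best ratio, bound free of $n$ | $\alpha^2$ | $\alpha^2$ |
| Adaptive | expected $\alpha$-regret | $\tilde\Theta((\delta^2Nn)^{1/3}T^{2/3})$ | $\tilde\Theta((\delta^2Nn)^{1/4}T^{3/4})$ |

*Table 1: Worst-case guarantees implied by robustness. Ratios refer to regret $T^{1-\Omega(1)}$ times a polynomial in the permitted parameters. Entries marked † follow from the analysis of Nie et al. (2023). The others are proved here.*

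Table 1 places our results beside the earlier bounds.

**Stochastic CMAB.** Fourati et al. (2024) extend C-ETC to several agents and to query counts that depend on the accuracy. Tajdini et al. (2024) prove lower bounds for submodular bandits against a greedy benchmark, which is not a fixed fraction of the optimum.

**Adversarial CMAB.** Niazadeh et al. (2021) obtain $\tilde O(T^{2/3})$ regret from greedy algorithms that are robust and Blackwell reducible. Quinn and Aggarwal (2026) obtain $O(T^{2/3})$ from a linearization of the approximation guarantee, and observe that C-ETC gives no adversarial guarantee. Theorem 2 rules out every black-box replacement for C-ETC. Unlike the oracle barrier of Hazan and Koren (2016), our lower bounds allow unlimited computation.

**General reward classes.** For exact regret, Foster et al. (2022) relate adversarial learning to a complexity measure of the convex hull of the class. Hanneke and Wang (2026) characterize learnability through the convex hull as well. Our adversarial upper bounds adapt the exploration-by-optimization method of Lattimore and György (2021) and Foster et al. (2022). We include them to show that the lower bounds are tight.

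## 3 Problem Statement

Let $\Omega$ be a set of $n$ base arms, $D\subseteq2^\Omega$ the feasible actions, and $\mathcal F\subseteq[0,1]^D$ a convex class of reward functions. In round $t$ the learner plays $A_t\in D$ and observes a reward in $[0,1]$ with conditional mean $f_t(A_t)$, where $f_t\in\mathcal F$.

In the *stochastic* setting all $f_t$ equal one function $f$, and the rewards of each action are i.i.d. An *oblivious* adversary fixes $f_1,\dots,f_T$ in advance. An *adaptive* adversary chooses $f_t$ after seeing rounds $1,\dots,t-1$. For a ratio $\rho$, the $\rho$-regret is
$$\mathcal R^\rho_T=\rho\max_{S\in D}\sum_{t=1}^Tf_t(S)-\sum_{t=1}^Tf_t(A_t).$$
In the stochastic setting, $\mathbb E[\mathcal R_T^\alpha]$ is the quantity bounded by Nie et al. Our adversarial lower bounds hold even if $f_t(A_t)$ is observed exactly.

## 4 Robustness of Offline Algorithms

An offline algorithm $\mathcal A$ makes at most $N$ queries to an oracle $\hat f:D\to\mathbb R$ and outputs an action $\mathcal A(\hat f)\in D$.

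**Definition 1** (Nie et al., 2023). $\mathcal A$ is *$(\alpha,\delta)$-robust* on $\mathcal F$ if, for all $f\in\mathcal F$ and all $\hat f$,
$$\mathbb E[f(\mathcal A(\hat f))]\ge\alpha\max_{S\in D}f(S)-\delta\|\hat f-f\|_\infty .$$

We call such a triple $(D,\mathcal F,\mathcal A)$ a *problem*, and assume $\delta\ge2$ and $N\geq 1$. A learner knows the problem, its parameters and $T$. A *black-box* learner knows all of this except $\mathcal F$.

### 4.1 A Family of Reward Functions

Fix integers $T\ge2$ and $W,m\ge1$, and reals $0<b<v\le1$ and $0<q\le1$. Put $\ell=\lceil\log_2(100T^2)\rceil$ and $\eta=b/(4m)$.

A *secret* $\theta$ is a $T\times W$ array of boxes. Each box is empty or holds a *key* in $\{0,1\}^\ell$. A secret is *rich* if every row has at least $qW/2$ nonempty boxes.

Fix a list of rich secrets. A *hidden action* $x$ consists of a position in the list and a *tag* in $\{0,1\}^\ell$. Write $\theta(x)$ for the secret at that position.

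A *basic function* $f_{\theta,x,t,z}$ is indexed by a secret $\theta$, a time $t\in[T]$, an offset $z\in\{0,\dots,m-1\}$, and either a hidden action $x$ with $\theta(x)=\theta$ or the symbol $x=\varnothing$. The actions and their values are:

| Action | Value under $f_{\theta,x,t,z}$ |
|---|---|
| clock $j$ | $\frac b4(1+\mathbf 1[t\le j])$ |
| probe $(j,i,u)$ | $\frac b4+\eta\,(z+\mathbf 1[t\ge j,\ u\text{ is a prefix of }\theta_{j,i}])$ |
| prize $(j,i,w)$ | $b+(v-b)\mathbf 1[t\le j,\ w=\theta_{j,i}]$ |
| hidden action $x'$ | $b+(1-b)\mathbf 1[x'=x]$ |

Here $j\in[T]$, $i\in[W]$, $w\in\{0,1\}^\ell$, and $u$ is a nonempty string of at most $\ell$ bits. An empty box has no prefixes. Section 6 represents these actions as subsets.

Clocks and probes pay at most $b/2$. The keys in row $j$ are visible from time $j$ onward, but earn the *bonus* $v-b$ only up to time $j$. An online learner therefore sees each key too late. In an average over times, however, the keys of an intermediate row are both visible and valuable.

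### 4.2 The Offline Algorithm

Step 3 below is a standard search for heavy prefixes, as in Kushilevitz and Mansour (1993).

> **Algorithm 1: READ**, with an integer parameter $k$
>
> 1. Choose $r$ columns. The deterministic version takes all $r=W$ columns. The randomized version takes $r$ independent uniform columns.
> 2. Let $\hat F(j)=4\hat f(\text{clock }j)/b-1$ for $1\le j<T$, with $\hat F(0)=-\infty$ and $\hat F(T)=\infty$. For each $a\in\{1/k,2/k,\dots,1\}$, find by binary search a row $j$ with $\hat F(j-1)<a\le\hat F(j)$.
> 3. For each row $j$ found and each chosen column $i$, start from the empty string and repeat $\ell$ times: extend every kept string by one bit in both ways, query the corresponding probes, and keep the $2k$ strings with the largest answers (all of them if there are fewer).
> 4. Query the prize $(j,i,w)$ of every surviving string $w$. Output the prize with the largest answer.

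READ makes at most $k(\ell+r(4k\ell+2k))\le7k^2r\ell$ queries. Let $p=1$ for the deterministic version and $p=1-(1-q/2)^r$ for the randomized one. Call a function *flat* if it equals $b/4$ on clocks and probes and is constant on prizes.

**Lemma 1.** *Let $f$ be a convex combination of basic and flat functions. Let $\mu_\theta$ be the total weight of the basic functions with secret $\theta$, and let $b_f$ be the common value of the prizes with bonuses omitted. The output $S$ of READ always satisfies $f(S)\ge b_f$. If $\epsilon=\|\hat f-f\|_\infty<\eta/(4k)$, then for every rich $\theta$,*
$$\mathbb E[f(S)]\ge b_f+p(v-b)(\mu_\theta-4/k)^+-2\epsilon .$$

*Proof.* The output is a prize, which gives the first claim. For the second we may assume $\mu_\theta>4/k$. Let $\nu$ be the measure on times given by the weights of the basic functions with secret $\theta$.

Let $j_1$ be the least $j$ with $\nu(t>j)\le4/k$, and $j_2$ the greatest $j$ with $\nu(t\ge j)\ge1/k$. Then $\nu([j_1,j_2])>3/k$.

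Let $F(j)$ be the weight of all basic functions with $t\le j$. Since $F(j_2)-F(j_1-1)>3/k$, some threshold $a$ satisfies
$$F(j_1-1)+1/k\le a\le F(j_2)-1/k .$$
Every queried $\hat F(j)$ is within $4\epsilon/b<1/k$ of $F(j)$. The search for $a$ therefore returns a row $j\in[j_1,j_2]$, and
$$\nu(t\ge j)\ge1/k,\qquad\nu(t\le j)\ge\mu_\theta-4/k. \tag{1}$$

This row does not depend on the chosen columns. With probability at least $p$, some chosen column $i$ has a key $w=\theta_{j,i}$.

The value of probe $(j,i,u)$ is a constant plus $\eta M(u)$, where $M\ge0$ sums to at most $1$ over the strings of each length. By (1), every prefix of $w$ has $M\ge1/k$. Any string of the same length with an answer at least as large has $M\ge1/k-2\epsilon/\eta>1/(2k)$. There are fewer than $2k$ such strings, so $w$ survives.

By (1), its prize has value at least $b_f+(v-b)(\mu_\theta-4/k)$. Step 4 loses at most $2\epsilon$. ∎

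## 5 Lower Bounds: Offline to Stochastic and Adversarial

Fix $\alpha\in(0,1)$. The positive constants $c,C$ depend only on $\alpha$, and on $\rho$ where it appears. Each lower bound assumes $T\ge C$ and asserts that, for every learner of the stated kind, some environment causes the stated regret.

**Theorem 1** (Confidence).

*(a) Suppose $N\ge C\log T$ and $\delta^2N\le T$. There is a problem with a randomized $(\alpha,\delta)$-robust $N$-query algorithm and $n\le C\log T$ on which stochastic rewards force*
$$\mathbb P\left(\mathcal R^\alpha_T\ge c\,(\delta^2N/\log T)^{1/4}\,T^{3/4}\right)\ge0.48 .$$

*(b) For every problem with stochastic rewards and every $\kappa\in(0,1)$, a black-box learner achieves $\mathcal R_T^\alpha\le11(\delta^2N)^{1/4}T^{3/4}\sqrt{\log(4T/\kappa)}$ with probability at least $1-\kappa$.*

**Theorem 2** (Black box). *For every $\rho\in(0,1]$ there are $D$ and a deterministic $\mathcal A$, with $\delta\le C$ and $n,N\le C\log T$, that have the following property. For every black-box learner there is a fixed sequence $f_1,\dots,f_T$ such that $\mathcal A$ is $(\alpha,\delta)$-robust on its convex hull and $\mathbb E[\mathcal R^\rho_T]\ge cT$.*

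**Theorem 3** (The ratio $\alpha^2$).

*(a) For every $\rho>\alpha^2$ there is a problem with a deterministic $(\alpha,\delta)$-robust algorithm, $\delta\le C$, $N\le C\log T$ and $n\le CT\log T$, on which an oblivious adversary forces $\mathbb E[\mathcal R^\rho_T]\ge cT$.*

*(b) Let $\Gamma=\delta^2N^2\log(\delta T)$. Every problem has a learner whose expected $\alpha^2$-regret against oblivious adversaries is $O(\Gamma^{1/3}T^{2/3})$ if $\mathcal A$ is deterministic, and $O(\Gamma^{1/4}T^{3/4})$ otherwise.*

Thus at any ratio above $\alpha^2$, regret can remain linear at horizons exponential in $N$.

**Theorem 4** (Adversarial rates). *Suppose $n,N\ge C\log^2T$ and $\delta^2Nn\le T$. There are problems with $n$ base arms and an $(\alpha,\delta)$-robust $N$-query algorithm $\mathcal A$ for which, respectively:*

*(a) $\mathcal A$ is deterministic, and an oblivious adversary forces*
$$\mathbb E[\mathcal R^\alpha_T]\ge c\,(\delta^2Nn)^{1/3}T^{2/3}/\log T;$$

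*(b) $\mathcal A$ is randomized, and an adaptive adversary forces*
$$\mathbb E[\mathcal R^\alpha_T]\ge c\,(\delta^2Nn)^{1/4}T^{3/4}/\sqrt{\log T}.$$

*(c) Conversely, for any parameters and $\kappa\in(0,1)$, let $\Gamma=\delta^2N(n+\log(1/\kappa))$. Every problem has a learner whose $\alpha$-regret against adaptive adversaries is, with probability at least $1-\kappa$, $O(\Gamma^{1/3}T^{2/3})$ if $\mathcal A$ is deterministic, and $O(\Gamma^{1/4}T^{3/4})$ otherwise.*

Taking $\kappa=1/T$ in (c) gives the matching bounds in expectation. The full proofs are in Appendices A and B, and we outline the main steps here.

*The square.* Hidden actions are worth up to $1$, so the prize found by READ must be worth about $\alpha$. Prizes are themselves feasible actions, and in a mixture of many secrets READ may be unable to find a valuable one. Robustness is kept by setting the base value to $b=\alpha v\approx\alpha^2$. The learner earns only $b$.

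*The exponent $3/4$.* Put $b=\alpha-\gamma$. With a bonus of constant size, READ needs to succeed only with probability about $\gamma$. Ignoring logarithms, only a $\gamma/N$ fraction of the boxes must then be nonempty, and the signal can be as weak as $\gamma/\delta$. Finding one key takes the learner about $\delta^2N/\gamma^3$ probes. Balancing this against $\gamma T$ gives Theorem 1(a).

*The factor $n$.* Listing all secrets would take $\Omega(T)$ base arms. We show that a random list of $2^{\Theta(n)}$ secrets is almost as hard for a learner that gathers $O(n)$ bits of information.

**Remark 1.** Theorem 1(a) needs $\alpha<1$. For $\alpha=1$ the stochastic regret is nonnegative, so Markov's inequality turns the bound of Nie et al. into one with constant confidence.

## 6 Application on Submodular Maximization

All our functions take values in $[b/4,1]$. The next proposition, a real-valued form of the matroid construction of Balcan and Harvey (2011), makes them submodular.

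**Proposition 1.** *Let $c_0\in(0,1)$. Any finite set $D$ can be identified with a family of subsets of $O_{c_0}(\log(2|D|))$ base arms so that every $g:D\to[c_0,1]$ extends to a monotone submodular $G:2^\Omega\to[0,1]$ with $G(\emptyset)=0$.*

*Proof.* Let $d=\lceil2/c_0\rceil$, $\sigma=c_0/(4d)$, $Q=\lceil4^{1/\sigma}\rceil$ and $K=\lceil2\log_2(2|D|)\rceil$. Represent each action by the graph of an independent uniform map $[K]\to[Q]$. Two graphs share more than $\sigma K$ points with probability at most $2^KQ^{-\sigma K}\le2^{-K}$. By a union bound we can fix graphs whose pairwise intersections have at most $\sigma K$ points.

For $S\subseteq\Omega=[K]\times[Q]$ and $\mathcal J\subseteq D$, define
$$\phi(S,\mathcal J)=\frac{|S\cup\bigcup\mathcal J|}{K}-\sum_{A\in\mathcal J}(1-g(A)),\qquad G(S)=\min\Big\{1,\min_{|\mathcal J|\le d}\phi(S,\mathcal J)\Big\}.$$
The function $\phi$ is a coverage function minus a linear one, so it is submodular in the pair $(S,\mathcal J)$. Both $\phi$ and $G$ are monotone in $S$.

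Adding a new member $A$ to $\mathcal J$ changes $\phi$ by $g(A)-|A\cap(S\cup\bigcup\mathcal J)|/K$. This is at least $c_0/2$ when $|\mathcal J|<2d$ and $S$ is empty or belongs to $D\setminus\{A\}$. Hence $G(\emptyset)=0$, and $G(A)=\phi(A,\{A\})=g(A)$ for $A\in D$.

It also follows that $\phi(S,\mathcal J)\ge\phi(\emptyset,\mathcal J)\ge1$ for $d\le|\mathcal J|\le2d$. So $G(S)\le\phi(S,\mathcal J)$ whenever $|\mathcal J|\le2d$.

Take sets $S_1,S_2$. If either has value $1$, the submodular inequality follows from monotonicity. Otherwise, with minimizers $\mathcal J_1,\mathcal J_2$,
$$G(S_1)+G(S_2)\ge\phi(S_1\cup S_2,\mathcal J_1\cup\mathcal J_2)+\phi(S_1\cap S_2,\mathcal J_1\cap\mathcal J_2)\ge G(S_1\cup S_2)+G(S_1\cap S_2).\qquad∎$$

**Corollary 1.** *All the lower bounds of Section 5 hold with monotone submodular rewards.*

**Remark 2.** These instances use a designed feasible family and a subclass of the submodular functions. They limit what follows from robustness, and do not give lower bounds for cardinality or knapsack constraints in particular. The upper bounds apply to all the offline algorithms studied by Nie et al., whose reward classes are convex.

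## 7 Conclusions

We determined the cost of extending the guarantee of C-ETC to fixed confidence and to adversarial rewards. With a randomized offline algorithm, confidence raises the regret to order $T^{3/4}$. Adversarial rewards require knowledge of the reward class, and then either square the ratio or bring the number of base arms into the bound.

One case remains open. For randomized offline algorithms and oblivious adversaries, our results place the exponent of the *expected* $\alpha$-regret between $2/3$ and $3/4$. We also make no claim that the adversarial learners are computationally efficient.

## Appendix A. Proofs for the Lower Bounds

### A.1 Overview and Notations

We use random environments, and obtain a fixed one by averaging. Unless stated otherwise, round $t$ uses $f_{\theta,x,t,z_t}$. The offsets are independent with
$$\mathbb P(z_t=z)=\frac2{m+1}\sin^2\frac{\pi(z+1)}{m+1},\qquad 0\le z<m .$$
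Write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Since the sine is 1-Lipschitz, the laws of $z_t$ and $z_t+1$ have $\mathsf H^2\le2\pi^2/(m+1)^2\le20/m^2$.

The learner *wins* when it plays a prize whose bonus is active. In the *blind game*, every prize and hidden action returns $b$. The learner acts identically in the real and blind games up to and including its first win or first play of $x$. *Stopping* a learner means making it play a clock from then on.

We use three observations.

**(O1)** If the tag of $x$ is uniform and independent of everything else, the learner plays $x$ with probability at most $T2^{-\ell}\le1/(100T)$. Indeed, if all hidden actions return $b$, its actions are independent of the tag.

**(O2)** If the boxes are independent and their keys are uniform, the learner wins the blind game with probability at most $1/(100T)$. Indeed, $A_t$ is independent of the rows $j\ge t$.

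**(O3)** Suppose two blind games differ only in one box, which is empty in the first. Their transcript laws satisfy
$$\mathsf H^2\le\frac{280}{m^2}\,\mathbb E[\text{number of probes of that box in the first game}].$$
To see this, condition on all randomness except the answers whose laws differ, and apply Fact 4 and convexity.

### A.2 Proof of Theorem 2

Take $W=m=q=v=1$, $b=\rho/2$ and an empty list. Use deterministic READ with $k=\lceil4/(1-\alpha)\rceil$, and put $\delta=4k/\eta$. Then $N$ and $\log|D|$ are $O(\log T)$.

Fill every box with an independent uniform key, and let $f_t=f_{\theta,\varnothing,t,0}$. Every function in the convex hull of this sequence has $\mu_\theta=1$. If $\epsilon<\eta/(4k)$, Lemma 1 gives $f(S)\ge1-4/k-2\epsilon\ge\alpha-\delta\epsilon$. Otherwise $\delta\epsilon\ge1$. So READ is robust on the hull.

The prize $(T,1,\theta_{T,1})$ pays $1$ in every round. By (O2), the learner earns at most $bT+1$ in expectation. Its expected $\rho$-regret is at least $\rho T/2-1$. ∎

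### A.3 Proof of Theorem 3(a)

Choose $b\in(\alpha^2,\min\{\alpha,\rho\})$, and let $v=b/\alpha>\alpha$. Take $W=m=q=1$ and list all secrets without empty boxes. Let $\mathcal F$ be the convex hull of all basic functions. Then $\log|D|=O(T\log T)$.

The increasing affine function $e(\mu)=\alpha(b+(1-b)\mu)-b$ has $e(0)<0$ and $e(1)<v-b$. Choose a constant $k>4$ with $e(4/k)\le0$ and $e(1)\le(v-b)(1-4/k)$. Then
$$e(\mu)\le(v-b)(\mu-4/k)^+\quad\text{for all }\mu\in[0,1]. \tag{2}$$

Use deterministic READ, with $\delta=4k/\eta$. Robustness is trivial if $\epsilon\ge\eta/(4k)$, so suppose otherwise. An action $A$ that is not hidden has $\alpha f(A)\le\alpha v=b\le f(S)$. A hidden action $x$ has
$$\alpha f(x)\le b+e(\mu_{\theta(x)})\le f(S)+2\epsilon$$
by (2) and Lemma 1. So READ is robust on all of $\mathcal F$.

Draw $x$ uniformly and let $\theta=\theta(x)$. The action $x$ pays $1$ in every round. By (O1) and (O2), the learner earns at most $bT+1$ in expectation. Its expected $\rho$-regret is at least $(\rho-b)T-1$. ∎

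### A.4 Robustness for Theorems 1 and 4

For $1/T\le\gamma\le\alpha(1-\alpha)/128$, set
$$b=\alpha-\gamma,\quad k=8,\quad r=\Big\lfloor\frac N{448\ell}\Big\rfloor,\quad m=\Big\lfloor\frac{b\delta}{128\gamma}\Big\rfloor,\quad B=\Big\lceil\frac{4\gamma T}\alpha\Big\rceil .$$
Then $r=\Theta(N/\log T)$, $m\geq 1$ and $B/m^2=O(\gamma^3T/\delta^2)$. We use two settings.

- **Deterministic:** $v=\alpha+\gamma$, $W=r$ and $q=8\log(100T)/r$.
- **Randomized:** $v=b/\alpha$ and $q=16\gamma/((1-\alpha)r)$, with $W$ chosen later.

Under the hypotheses of the theorems, $q\le1/2$ in each setting where it is used. In both settings $p(v-b)\ge2\gamma$. For the randomized one, this follows from $p\ge rq/4$ and $v-b\ge(1-\alpha)/2$.

For each hidden action $x$, let $g_x$ be the flat function equal to $\alpha+\gamma$ on prizes, $1$ at $x$, and $b$ at the other hidden actions. Let $\mathcal F$ be the convex hull of all basic functions and all $g_x$.

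**Lemma 2.** *For any list of rich secrets, READ is $(\alpha,\delta)$-robust on $\mathcal F$ and makes at most $N$ queries.*

*Proof.* The number of queries is at most $448r\ell\le N$. If $\epsilon\ge\eta/32$, then $\delta\epsilon\ge\gamma$, and $f(S)\ge b$ suffices. Assume $\epsilon<\eta/32$.

An action $A$ that is not hidden has $f(A)\le\max\{v,\alpha+\gamma\}\le b/\alpha$. Thus $\alpha f(A)\le f(S)$.

For a hidden action $x$, let $\mu=\mu_{\theta(x)}$, and let $\mu_0$ be the total weight of the functions $g_{x'}$. Then $b_f=b+2\gamma\mu_0$ and $f(x)\le1-(1-b)(1-\mu_0-\mu)$. Since $\alpha(1-b)\ge2\gamma$,
$$\alpha f(x)-b_f\le\gamma-2\gamma(1-\mu_0-\mu)-2\gamma\mu_0=2\gamma(\mu-\tfrac12).$$
Lemma 1 now gives $\mathbb E[f(S)]\ge\alpha f(x)-2\epsilon$. ∎

Below, $c_1$ is a sufficiently small constant and $C$ is chosen afterward. This puts each choice of $\gamma$ in the required range.

### A.5 Proof of Theorem 1(a)

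Use the randomized setting with $\gamma=c_1(\delta^2N/(T\log T))^{1/4}$ and $W=\lfloor2/q\rfloor$.

A *planted* secret has one nonempty box in row 1, holding a key $w$ in column $i$. All boxes in the other rows hold a common key $w'$. These secrets are rich. List all of them, so that $\log|D|=O(\log T)$.

Draw $i,w,w'$ and a tag independently and uniformly. They determine $\theta$ and $x$. Consider two stochastic environments, both with the time index frozen at $1$.

- The *planted* environment returns $f_{\theta,x,1,z_t}(A_t)$. Its optimum is $1$.
- The *null* environment returns $f_{\theta^0,\varnothing,1,z_t}(A_t)$, where $\theta^0$ is $\theta$ with row 1 emptied. Its optimum is $v=b/\alpha$, attained at the prize $(2,1,w')$.

In the blind null game, the transcript is independent of the draw. The learner therefore plays a prize with key $w$ or $w'$, or the action $x$, with probability at most $3T2^{-\ell}\le0.01$. Let $\pi$ be its probability of making at least $B$ probes in that game.

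**Case 1: $\pi\ge1/2$.** In the real null game, with probability at least $0.49$, it makes $B$ probes and never wins. Its regret is then at least $bB/2\ge\gamma T$.

**Case 2: $\pi<1/2$.** Stop the learner at its $B$-th probe. Apply (O3) and average over the draw. The joint laws of draw and transcript in the two blind games satisfy
$$\mathsf H^2\le\frac{280B}{Wm^2}=O\Big(\frac{\gamma^4T\log T}{\delta^2N}\Big)=O(c_1^4)\le10^{-4}.$$
Their total variation distance is at most $0.01$. So in the planted game, with probability at least $0.48$, the learner is never stopped, never wins and never plays $x$. Its regret is then at least $(\alpha-b)T=\gamma T$. ∎

### A.6 A Short List of Secrets

The next proof uses the idea of strong soft covering (Cuff, 2016): a random list approximates a mixture with failure probability small enough for a union bound over all transcripts.

**Lemma 3.** *Suppose $q\le1/2$, $qW\ge8\log(100T)$ and $W,m\le T^4$. There is a list of $M$ rich secrets, with*
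$$\log M=O\big((1+qB/m^2)\log T\big),$$
*that has the following property. If $\theta$ is uniform on the list, every learner making at most $B$ probes wins the blind game with probability at most $0.04$.*

*Proof.* Record all hidden actions in a transcript $\tau$ by one dummy symbol. The set $\mathcal T$ of possible transcripts then does not depend on the list, and $\log|\mathcal T|=O(T\log T)$.

Let $\Pi$ be the prior under which each box independently holds a uniform key with probability $q$ and is otherwise empty.

*Step 1: information under $\Pi$.* Fix a learner making at most $B$ probes. The probability of $\tau$ given $\theta$ is a factor depending only on the learner and $\tau$, times the likelihood of the observations. The likelihood is a product over boxes. So the posterior is a product, and $I(\theta;\tau)=\sum_aI(\theta_a;\tau)$, summed over boxes $a$.

Fix a box $a$ and let $n_a$ count its probes. Let $P$ be the law of $\tau$, and $P_\xi$ its law given $\theta_a=\xi$, with $\bot$ denoting an empty box. We have $P_\xi\le VP$ for $V=2^\ell/q$, and $\mathbb E[n_a\mid\theta_a=\bot]\le2\mathbb E[n_a]$. Facts 3 and 2 and (O3) give
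$$I(\theta_a;\tau)\le2(3+\log V)\,\mathbb E_\xi\mathsf H^2(P_\xi,P_\bot)\le2(3+\log V)\,q\,\frac{560}{m^2}\,\mathbb E[n_a].$$
Summing over boxes, $I(\theta;\tau)\le I_0:=1120(3+\log V)qB/m^2$.

*Step 2: good pairs.* Let $\Lambda_\tau(\theta)$ be the ratio of posterior to prior. It does not depend on the learner, whose factor cancels. Put $L=100(I_0+1)$. Call $(\theta,\tau)$ *good* if $\theta$ is rich, $\tau$ contains no win under $\theta$, and $\Lambda_\tau(\theta)\le e^L$.

Under $\Pi$, each condition fails with probability at most $0.01$.

- For richness, the Chernoff bound gives $Te^{-qW/8}\le0.01$.
- For wins, use (O2).
- The mean of $\log\Lambda$ is at most $I_0$. Its negative part has mean at most $1$, because $y\log(1/y)\le1$. Markov's inequality applied to the positive part gives the third bound.

Define $s(\tau)=\mathbb E_{\theta\sim\Pi}[\Lambda_\tau(\theta)\mathbf 1[(\theta,\tau)\text{ good}]]$. We have shown that $\sum_\tau P(\tau)s(\tau)\ge0.97$ for every learner making at most $B$ probes.

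*Step 3: sampling the list.* Draw $M=\lceil10^4e^{2L}\log|\mathcal T|\rceil$ independent secrets $\theta^1,\dots,\theta^M$ from $\Pi$. By Hoeffding's inequality, for each $\tau$ the bound
$$\frac1M\sum_{h=1}^M\Lambda_\tau(\theta^h)\mathbf 1[(\theta^h,\tau)\text{ good}]\ge s(\tau)-0.01 \tag{3}$$
fails with probability at most $|\mathcal T|^{-2}$. Fix a list satisfying (3) for all $\tau$. Replace any entry that is not rich by a rich secret, which preserves (3).

Now take any learner making at most $B$ probes, including one that knows the list. Its transcript law given $\theta$ is $P(\tau)\Lambda_\tau(\theta)$. Multiply (3) by $P(\tau)$ and sum over $\tau$. For a uniform entry of the list, the probability of no win is at least $0.96$. ∎

### A.7 Final Regret in Theorem 4(a) and (b)

For (a), use the deterministic setting with $\gamma=c_1(\delta^2Nn/T)^{1/3}/\log T$. For (b), use the randomized setting with $\gamma=c_1(\delta^2Nn/T)^{1/4}/\sqrt{\log T}$ and $W=\lceil8\log(100T)/q\rceil$.

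Take the list from Lemma 3. In the two cases, $qB\log T/m^2$ is respectively
$$O\Big(\frac{\gamma^3T\log^3T}{\delta^2N}\Big)=O(c_1^3n)\qquad\text{and}\qquad O\Big(\frac{\gamma^4T\log^2T}{\delta^2N}\Big)=O(c_1^4n).$$
Thus $\log|D|=O(\log T+c_1^3n)$, and Proposition 1 uses at most $n$ base arms. Add unused arms if needed. Lemma 2 supplies the offline algorithm.

The adversary draws $x$ uniformly and plays $f_{\theta(x),x,t,z_t}$. In (a) it does so throughout. In (b) it switches permanently to $g_x$ after the learner's first win or $B$-th probe. Either way $x$ always pays $1$, so
$$\mathcal R^\alpha_T=\sum_{t=1}^T(\alpha-f_t(A_t)).$$

**Case 1: the learner plays $x$.** By (O1), this has probability at most $1/(100T)$. The regret is at least $-T$.

**Case 2: it never plays $x$, but wins before making $B$ probes.** This has probability at most $0.04$, by Lemma 3 applied to the learner stopped at its $B$-th probe. All rounds but at most one pay at most $\alpha+\gamma$. The regret is at least $-\gamma T-1$.

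**Case 3: neither happens.** If the learner makes fewer than $B$ probes, every round pays at most $b$, and the regret is at least $\gamma T$. Otherwise $B$ rounds pay at most $\alpha/2$ and the rest pay at most $\alpha+\gamma$. The regret is then at least $\alpha B/2-\gamma T\ge\gamma T$.

Combining the cases and using $\gamma T\ge1$,
$$\mathbb E[\mathcal R^\alpha_T]\ge0.95\gamma T-0.04(\gamma T+1)-0.01\ge\gamma T/2.\qquad∎$$

## Appendix B. Proofs for the Matching Upper Bounds

We use one elementary bound twice. If $Z\in[0,1]$ has mean at least $a-\gamma$, where $0<\gamma\le1$, then
$$\mathbb P(Z\ge a-2\gamma)\ge\gamma. \tag{4}$$
This is trivial for $a\le2\gamma$. Otherwise it follows from $\mathbb E Z\le a-2\gamma+\mathbb P(Z\ge a-2\gamma)$.

### B.1 Proof of Theorem 1(b)

Let $L=\log(4T/\kappa)$ and $\gamma=(\delta^2NL^2/T)^{1/4}$. The claim is trivial unless $\gamma\le1/8$.

Run $\mathcal A$ with $\lceil L/\gamma\rceil$ independent seeds. Estimate each queried set and each output by the mean of $\lceil\delta^2L/\gamma^2\rceil$ plays, reusing earlier estimates. Then commit to the output with the largest estimate. Exploration lasts at most $8\delta^2NL^2/\gamma^3=8\gamma T$ rounds.

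For the analysis, draw an estimate for every action in advance. Let $\hat f$ be these estimates clipped to within $\gamma/\delta$ of $f$. This oracle is independent of the seeds. By robustness and (4), some run on $\hat f$ has output value at least $\alpha\max f-2\gamma$, except with probability $e^{-L}\le\kappa/2$.

At most $T$ estimates are inspected. By Hoeffding's inequality, clipping changes none of them except with probability $2Te^{-2L}\le\kappa/2$.

Outside these two events, the committed action has value at least $\alpha\max f-2\gamma-2\gamma/\delta\ge\alpha\max f-3\gamma$. The regret is then at most $11\gamma T$. ∎

### B.2 Proof of Theorems 3(b) and 4(c)

**Lemma 4.** *Let $\mathcal C\subseteq D$ be nonempty and $\Gamma=\delta^2N\log(2|\mathcal C|/\kappa)$. There is a learner such that, against any adaptive adversary and with probability at least $1-\kappa$,*
$$\alpha\max_{S\in\mathcal C}\sum_tf_t(S)-\sum_tf_t(A_t)$$
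*is $O(\Gamma^{1/3}T^{2/3})$ for deterministic $\mathcal A$ and $O(\Gamma^{1/4}T^{3/4})$ for randomized $\mathcal A$.*

*Proof.* Assume $\Gamma\le T$, since the claim is otherwise trivial. Robustness passes to the closure of $\mathcal F$, so assume $\mathcal F$ is compact. Choose the parameters as follows.

- For deterministic $\mathcal A$: $\gamma=(\Gamma/T)^{1/3}$ and $\lambda=\gamma^2/(\delta^2N)$.
- For randomized $\mathcal A$: $\gamma=(\Gamma/T)^{1/4}$ and $\lambda=\gamma^3/(4\delta^2N)$.

Put $\zeta=\lambda\gamma\le1/4$.

The learner keeps a positive distribution $\omega$ on $\mathcal C$, initially uniform. In each round it draws a triple $(A,\omega^0,\omega^1)$, where $A\in D$ and $\omega^0,\omega^1\ge\zeta\omega$ are distributions on $\mathcal C$. It plays $A$, rounds the observation to a bit $Y$ with the same mean, and moves to $\omega^Y$.

*One round.* We claim that the triple has a law satisfying, for all $f\in\mathcal F$ and $S\in\mathcal C$, with $Y\sim\mathrm{Ber}(f(A))$,
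$$\mathbb E\Big[\lambda\big(\alpha f(S)-f(A)-3\gamma\big)+\sqrt{\omega(S)/\omega^Y(S)}\Big]\le1. \tag{5}$$
Both players have compact strategy sets and the payoff is continuous. By the minimax theorem, it suffices to achieve (5) on average against an arbitrary known distribution of $(f,S)$. The resulting law can be taken finitely supported by Carathéodory's theorem.

Let $\bar f=\mathbb E[f]$ and $g_S=\mathbb E[f\mid S]$. Convexity gives $g_S\in\mathcal F$. Run $\mathcal A$ on $\bar f$, with output $\hat S$ and queries $Q_1,\dots,Q_N$, padded if necessary. Put
$$\Delta=\max_i|g_S(Q_i)-\bar f(Q_i)|.$$
Let $A$ be a uniform query with probability $\gamma$, and $\hat S$ otherwise. Let $\pi^y$ be the posterior of $S$ given $A$ and $Y=y$, and set $\omega^y=(1-\zeta)\pi^y+\zeta\omega$.

If $\mathcal A$ is deterministic, its run is unchanged on the oracle equal to $\bar f$ at the queries and to $g_S$ elsewhere. Hence
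$$\alpha g_S(S)-g_S(\hat S)\le\delta\Delta\le\gamma+\delta^2\Delta^2/(4\gamma).$$
If $\mathcal A$ is randomized, clip $\bar f$ to within $\gamma/\delta$ of $g_S$. With the same seed, the run is unchanged unless $\Delta>\gamma/\delta$. Hence
$$\mathbb E[\alpha g_S(S)-g_S(\hat S)]\le\gamma+\mathbb P(\Delta>\gamma/\delta)\le\gamma+\delta^2\,\mathbb E[\Delta^2]/\gamma^2 .$$
Exploration costs at most another $\gamma$. In both cases,
$$\lambda\,\mathbb E[\alpha f(S)-f(A)-3\gamma]\le-\zeta+\frac\gamma{4N}\mathbb E[\Delta^2]. \tag{6}$$

Let $\pi$ be the marginal law of $S$. Using $(1-\zeta)^{-1/2}\le1+\zeta$, and then Fact 2 conditionally on $A$,
$$\mathbb E\sqrt{\frac{\omega(S)}{\omega^Y(S)}}\le1+\zeta-\tfrac12\mathbb E\,\mathsf H^2(\pi^Y,\omega)\le1+\zeta-\tfrac14\mathbb E\,\mathsf H^2(\pi^Y,\pi). \tag{7}$$
Given $A$, the last expectation is the squared Hellinger distance between the joint law of $(S,Y)$ and the product of its marginals. By Fact 1,
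$$\mathbb E\,\mathsf H^2(\pi^Y,\pi)=\mathbb E\,\mathsf H^2\big(\mathrm{Ber}(g_S(A)),\mathrm{Ber}(\bar f(A))\big)\ge\mathbb E(g_S(A)-\bar f(A))^2\ge\frac\gamma N\mathbb E[\Delta^2].$$
Together with (6) and (7), this proves (5).

*All rounds.* Fix $S\in\mathcal C$. Let $\mathbb E_t$ condition on the past and on $f_t$, and put
$$u_t=\lambda\big(\alpha f_t(S)-\mathbb E_tf_t(A_t)-3\gamma\big).$$
By (5) and $1-u\le e^{-u}$, the process $\exp(\sum_{s\le t}u_s)\sqrt{\omega_1(S)/\omega_{t+1}(S)}$ is a supermartingale. Thus $\mathbb E\exp(\sum_tu_t)\le\sqrt{|\mathcal C|}$.

Apply Markov's inequality and a union bound over $S$. Then apply the Azuma–Hoeffding inequality to $\mathbb E_tf_t(A_t)-f_t(A_t)$. With probability at least $1-\kappa$, the quantity in the lemma is at most
$$3\gamma T+\frac{\frac32\log|\mathcal C|+\log(2/\kappa)}\lambda+\sqrt{T\log(2/\kappa)}=O(\gamma T).\qquad∎$$

Taking $\mathcal C=D$ proves Theorem 4(c).

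For Theorem 3(b), draw $T^2$ independent seeds for $\mathcal A$. Let $\mathcal C$ contain every output these seeds can produce when all answers are multiples of $1/\lceil\delta T\rceil$ in $[0,1]$. A seed and its answers determine the output, so $|\mathcal C|\le T^2(\delta T+2)^N$.

The average $\bar f=\frac1T\sum_tf_t$ lies in $\mathcal F$ and is independent of the seeds. Apply robustness to its rounding, followed by (4). Except with probability $e^{-T}$,
$$\max_{\mathcal C}\bar f\ge\alpha\max_D\bar f-2/T .$$
Lemma 4 with $\kappa=1/T$ now gives the stated bounds on the $\alpha^2$-regret. ∎

## Appendix C. Basic Facts

Facts 1–3 are standard. Fact 4 is a form of Hellinger subadditivity (compare Jayram, 2009).

**Fact 1.** $\mathsf H^2$ is jointly convex and satisfies the data-processing inequality. Total variation distance is at most $\mathsf H$.

**Fact 2.** For a random distribution $P$ and a fixed $Q$, we have $\mathbb E\,\mathsf H^2(P,\mathbb EP)\le2\,\mathbb E\,\mathsf H^2(P,Q)$.

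*Proof.* Let $P'$ be an independent copy of $P$. By convexity, the left side is at most $\mathbb E\|\sqrt P-\sqrt{P'}\|_2^2$. This is twice the variance of the vector $\sqrt P$, which is at most $2\,\mathbb E\|\sqrt P-\sqrt Q\|_2^2$. ∎

**Fact 3.** If $P\le VQ$, then $\mathrm{KL}(P\|Q)\le(3+\log V)\mathsf H^2(P,Q)$.

*Proof.* For $0\le y\le V$, we have $y\log y-y+1\le(3+\log V)(\sqrt y-1)^2$. Substitute $y=P/Q$ and average under $Q$. ∎

**Fact 4.** Let $y_1,y_2,\dots$ be i.i.d. under each of $P$ and $P'$, with single-sample squared Hellinger distance $h>0$. For a bounded stopping time $\nu$, the two laws of $(y_1,\dots,y_\nu)$ satisfy $\mathsf H^2\le14h\,\mathbb E_P[\nu]$.

*Proof.* Let $K=\lfloor1/h\rfloor$, $s=h\,\mathbb E_P[\nu]$, $a_i=P(\nu\ge i)$ and $a_i'=P'(\nu\ge i)$. Let $d$ be the Hellinger distance between the samples stopped at $\min\{\nu,K\}$. Data processing gives $\sqrt{a_i'}\le\sqrt{a_i}+d$ for $i\le K+1$.

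By Cauchy–Schwarz, revealing the $i$-th sample adds at most $h\sqrt{a_ia_i'}$ to the squared distance. Therefore
$$d^2\le h\sum_{i\le K}\big(a_i+d\sqrt{a_i}\big)\le s+d\sqrt s,$$
which gives $d\le2\sqrt s$.

Markov's inequality gives $a_{K+1}\le s$, and hence $a'_{K+1}\le9s$. The full squared distance is at most $d^2+a_{K+1}+a'_{K+1}\le14s$. ∎
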